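# Stochastic Dual Coordinate Ascent with Stale Gaps: A Tight $\exp(-t^{1/n})$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dual coordinate ascent (SDCA) trains conditional random fields (CRFs) faster when examples are drawn in proportion to their block duality gaps. The theory assumes current gaps. Implementations use the gap recorded at the last visit, and experiments suggest that this works without uniform exploration. We analyze that algorithm. On every CRF with $n$ examples, it converges unless it records an exact zero. If a visit shrinks a record by at most a constant factor, the error after $t$ updates is eventually at most $\exp(-ct^{1/n})$. The exponent $1/n$ is tight for every $n\ge2$, already for binary logistic regression, where the recorded gaps can also underestimate the error by an arbitrary power. Linear convergence returns when every visit keeps a fixed fraction of the record exceeding $1-1/n$.

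## 1 INTRODUCTION

Le Priol, Piché and Lacoste-Julien (2018) adapted SDCA (Shalev-Shwartz and Zhang, 2016) to CRFs and proved a linear rate for sampling in proportion to the block duality gaps. Computing all the gaps takes a pass over the data, so their implementation stores the last gap seen for each example. We call this number its *record*.

The usual protections against outdated records are uniform exploration and periodic recomputation. Le Priol et al. found both unnecessary on their four datasets, where the sum of the records stayed within a factor 2 of the true gap. Yet always choosing the largest record mostly failed to converge. This raises a question: *how fast is SDCA when the records alone choose the examples?*

One might expect either a linear rate or a stall. The worst case lies in between, and the number of examples appears in the exponent of $t$.

**Contributions.** We prove that $O(\log^n(1/\varepsilon))$ updates suffice on every CRF, provided a visit cannot shrink a record by an unbounded factor. This covers every rule that favors larger records. We prove a matching lower bound for proportional sampling, on problems where the stopping test based on the records also fails. Finally, we give a condition under which the rate is linear without exploration.

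**Related work.** The guarantees of Csiba et al. (2015), Perekrestenko et al. (2017), Dünner et al. (2017) and Le Priol et al. (2018) are stated in terms of current gaps or residuals. Salehi et al. (2018) combine outdated estimates with exploration and recomputation. Stich et al. (2017) maintain safe bounds on all coordinates, and Coleman (2026) studies residual-weighted sampling under asynchrony. For block Frank–Wolfe, Osokin et al. (2016) observed that the gap is underestimated and convergence fails when it is never recomputed. We know of no earlier rate, upper or lower, for the unprotected rule.

Prioritized replay (Schaul et al., 2016) also samples from records, and we borrow a multiplicative floor from Brittain et al. (2019). Convergence of relaxation methods under any order that keeps visiting every coordinate is classical (Schechter, 1962). Our Lemma 5 is a nonlinear analogue of a result of Güntürk and Thao (2019), who proved root-exponential decay for the sorted displacements of relaxed projections. Its induction on the number of blocks follows the tradition of Amemiya and Ando (1965). Those results concern an order given in advance. Here the algorithm generates the order, and the main task is to show that it produces the slow behavior by itself.

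**Outline.** Sections 2 and 3 define the problem and the algorithm. Section 4 states the theorems and Section 5 discusses their scope. The appendices contain the proofs.

## 2 CONDITIONAL RANDOM FIELDS

### 2.1 DUAL FORMULATION

There are $n\ge2$ examples $(x_i,y_i)$ with finite label sets. Let $A_i$ have columns $\psi_i(y)=F(x_i,y_i)-F(x_i,y)$, where $F$ is the feature map. The negative log-likelihood of example $i$ is $f_i(w)=\log\sum_y e^{-\langle w,\psi_i(y)\rangle}$. Its Hessian is a covariance matrix of $\psi_i$, so it is $L_i$-smooth with
$$L_i=\tfrac14\max_{y,y'}\|\psi_i(y)-\psi_i(y')\|^2 .$$

We multiply the usual objectives by $n$. The primal is $\frac{\lambda n}2\|w\|^2+\sum_if_i(w)$. The dual has one distribution $\alpha_i$ over labels per example:
$$\mathcal D(\alpha)=\sum_iH(\alpha_i)-\frac{\lambda n}2\|w\|^2,\qquad w=\frac1{\lambda n}\sum_iA_i\alpha_i ,$$
where $H$ is the entropy.

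### 2.2 DUALITY GAPS

Let $\beta_i=p(\cdot\mid x_i;w)$. The duality gap is the sum of the block gaps
$$g_i=f_i(w)-H(\alpha_i)+\langle w,A_i\alpha_i\rangle=D_{KL}(\alpha_i\|\beta_i).$$
For a set $S$ of examples, put $G_S=\sum_{i\in S}g_i$. Let $h_S$ be the largest increase of $\mathcal D$ obtainable by changing only the blocks in $S$. We drop the subscript when $S$ contains all examples, so $h$ is the dual suboptimality.

Suppose $\alpha'$ differs from $\alpha$ only on $S$. Expanding the square and using $H(\alpha_i')-\langle w,A_i\alpha'_i\rangle\le f_i(w)$ gives
$$\mathcal D(\alpha')-\mathcal D(\alpha)\le G_S(\alpha)-\frac{\lambda n}2\|w'-w\|^2 .\tag{1}$$

## 3 SDCA WITH STALE GAPS

### 3.1 ASCENT STEP

SDCA replaces $\alpha_i$ by $\alpha_i+\gamma(\beta_i-\alpha_i)$ with $\gamma\in[0,1]$. Put $s_i=(1+L_i/(\lambda n))^{-1}$. The entropy is 1-strongly concave in $\ell_1$, and $\|A_i\delta\|^2\le L_i\|\delta\|_1^2$ when $\delta$ sums to zero. This gives the standard ascent lemma: $\mathcal D$ increases by at least $\gamma g_i+\frac\gamma2(1-\gamma/s_i)\|\beta_i-\alpha_i\|_1^2$.

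We allow any update of block $i$ such that
$$\mathcal D(\alpha^+)-\mathcal D(\alpha)\ge s\,g_i\tag{2}$$
for a fixed $0<s\le\min_is_i$. Both the *fixed step* $\gamma=s_i$ and the *exact line search* qualify. So do their junction tree versions, which keep the same clique marginals and can only raise the entropy. From (1) and (2),
$$s\max_{i\in S}g_i\le h_S\le G_S.\tag{3}$$

### 3.2 RECORDS

**Algorithm 1.** Start with positive records $u_1,\dots,u_n$ and floors $\rho_i\in[0,1)$. Repeat the following *visit*.

1. Draw $i$ with probability $p_i=u_i/\sum_ju_j$.
2. Compute $\beta_i$ and $g_i$, and set $u_i\leftarrow\max(g_i,\rho_iu_i)$.
3. Update $\alpha_i$.

Without floors ($\rho_i=0$), this is the fully non-uniform sampling of Le Priol et al. We write $U_S=\sum_{i\in S}u_i$.

A replacement for step 1 is *monotone* if $u_i<u_j$ implies $p_i\le p_j$. Proportional sampling, sampling from a positive power of the records, and choosing the largest record are all monotone.

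An example is *$\rho$-stable* if every visit to it satisfies $u_i^+\ge\rho u_i$. A floor $\rho_i\ge\rho$ enforces this, but it can also hold without one. Some such hypothesis is needed for a rate. With two labels, exact line search solves the block. Without floors, two consecutive visits then record zero, and Algorithm 1 never draws that example again.

## 4 THEOREMS

### 4.1 CONVERGENCE RATES

Let $h_t$ be the suboptimality after $t$ visits, and let $T_\varepsilon=\min\{t:h_t\le\varepsilon\}$. Asymptotic notation refers to a fixed problem and starting state.

**Theorem 1 (General rate).** *Consider any CRF and any monotone rule.*

*(a) Almost surely, either a zero is recorded, or every example is visited infinitely often and $h_t\to0$.*

*(b) If all examples are $\rho$-stable for some $\rho>0$, then $\mathbb E\,T_\varepsilon=O(\log^n(1/\varepsilon))$. Moreover, for some $c>0$, almost surely $h_t\le\exp(-ct^{1/n})$ for all large $t$.*

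In exact arithmetic, even the largest-record rule can therefore fail to converge only by recording a zero. For proportional sampling, enough stability gives a linear rate.

**Theorem 2 (Linear rate).** *Consider Algorithm 1 on any CRF. If all examples are $\rho$-stable with $\rho>1-1/n$, then $\mathbb E\,T_\varepsilon=O(\log(1/\varepsilon))$.*

Our main result is that one exception to this hypothesis can make Theorem 1 tight.

**Theorem 3 (Tightness).** *Let $n\ge2$, $p\ge1$ and $\lambda>0$. There are a binary logistic regression problem with $n$ examples and a number $\theta\in(0,1)$ with the following property. Start Algorithm 1 from $\alpha_i=\delta_{y_i}$ and any positive records, and use either*

*(i) fixed steps and no floors, or*

*(ii) exact line search and floors $\rho_1=\dots=\rho_{n-1}=1-\frac1{2n}$, $\rho_n=\theta$.*

*Then, almost surely,*
$$\log(1/h_t)=\Theta\big(t^{1/n}\big).$$
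*Moreover, almost surely, for all small enough $\varepsilon$, the first iterate with $U\le\varepsilon$ has $h\ge\varepsilon^{1/p}$.*

Uniform sampling and sampling from current gaps both converge linearly on the same data. In setting (i) no record is ever zero, so the slowdown does not come from losing an example.

### 4.2 INTERPRETATION

The following picture guides the proof. Suppose that the records lie a factor $e^d$ below the true gap. An example drawn with a large gap monopolizes the sampler until its record has fallen to the level of the others. This takes about $d$ visits and reduces the error by only a constant factor.

An example whose record shrinks slowly tends to be interrupted slightly above that level. A group of $m$ such examples therefore lifts its records gradually, in about $d$ stages. In each stage, $m-1$ of them may leave the last one behind and go through the same process. The group spends about $d^m$ visits.

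An example with an accurate step falls well below the level instead. Repeated overshoots push the records down faster than the error. With $n-1$ slow examples and one accurate example, the $k$-th constant-factor reduction of the error costs about $k^{n-1}$ visits. Summing gives $t\approx k^n$.

## 5 DISCUSSION

A uniform fraction $\pi$ of draws gives $\mathbb E\,h_t\le(1-\pi s/n)^th_0$ by (2) and (3). Theorem 3 shows what can be lost by removing this protection. It also shows that a final exact computation of the gap is needed before stopping.

Our constants can be exponential in $n$ or worse. The results describe the limit of high accuracy, and they do not contradict good performance over a few dozen passes.

We do not claim that the threshold in Theorem 2 is sharp. We also have not determined the rate of exact line search without floors on CRFs with many labels. There, Theorem 1(a) gives convergence whenever no zero is recorded.

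## A PROOF OF THE GENERAL RATE

The positive constants $c,C$ may change from line to line. In the lemmas of Appendices A and B, they depend only on $n$, $s$, $\max_i\rho_i$ and, where it is assumed, the stability constant $\rho$.

Define $\Phi_S=h_S+sU_S$. All gaps and records in $S$ are at most $\Phi_S/s$. Since $u_i^+\le g_i+\rho_iu_i$, inequality (2) shows that a visit to $i\in S$ gives
$$\Phi_S^+\le\Phi_S-s(1-\rho_i)u_i .\tag{4}$$
A *sweep* of $S$ is a sequence of consecutive visits in $S$ that ends as soon as every member has been visited. An *epoch* is a sweep of all examples.

**Lemma 4 (Sweeps).** *Every sweep of $S$, whatever its length, multiplies $h_S$ by at most $1-c$.*

*Proof.* Let $\alpha$ be the starting point and $\Delta$ the total ascent. Let $\alpha'$ be the point just before the first visit to $j$, and let $B$ be the set visited earlier. By (2), $g_j(\alpha')\le\Delta/s$. By (1), $\|w'-w\|^2\le2G_B(\alpha)/(\lambda n)$.

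With $\alpha_j$ fixed, $g_j$ is a nonnegative $L_j$-smooth function of $w$, so $\|\nabla g_j\|^2\le2L_jg_j$. Therefore
$$g_j(\alpha)\le2g_j(\alpha')+L_j\|w'-w\|^2\le\frac2s\big(\Delta+G_B(\alpha)\big).$$
Induction in the order of first visits gives $h_S(\alpha)\le G_S(\alpha)\le(1+2/s)^n\Delta$. ∎

**Lemma 5 (Counting).** *Fix $\ell>0$ and a starting state, and put $d=1+\log_+(\Phi/\ell)$. Call a visit high if the record drawn is at least $\ell$. Any sequence of visits involving at most $k$ examples contains at most $(Cd)^k$ high visits.*

*Proof.* Let $N_k$ be the largest possible count over starting states with at most this value of $\Phi$. Then $N_0=0$.

Cut a sequence using a set $S$ of size $k$ into sweeps of $S$, the last possibly incomplete. Apart from its final visit, a sweep uses at most $k-1$ examples. It therefore has at most $N_{k-1}+1$ high visits.

After $Cd$ sweeps, Lemma 4 gives $h_S<s\ell$, so all gaps in $S$ stay below $\ell$. After $Cd$ further sweeps, all records in $S$ stay below $\ell$ too. Thus $N_k\le Cd(N_{k-1}+1)$. ∎

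**Lemma 6 (Epochs).** *Under a monotone rule, start an epoch with $\ell=\min_iu_i>0$, and put $d=1+\log_+(\Phi/\ell)$. The epoch has at most $Cd^{n-1}+Z$ visits, where $Z$ is stochastically dominated by a negative binomial variable depending only on $n$. If all examples are $\rho$-stable, the next value of $d$ is at most $d+C(1+Z)$.*

*Proof.* Let $Z$ count the *low* visits, which draw a record below $\ell$. Until the epoch ends, some unvisited example has a record of at least $\ell$. By monotonicity, it is at least as likely to be drawn as any low example. Hence, given that a visit is either low or a first visit, it is a first visit with probability at least $1/n$. There are only $n$ first visits, which proves the domination.

Before its final visit, the epoch uses at most $n-1$ examples, so Lemma 5 bounds the high visits. In particular, the epoch ends almost surely.

Under stability, all records remain at least $\rho^{1+Z}\ell$, while $\Phi$ does not increase. ∎

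*Proof of Theorem 1.* If no zero is recorded, Lemma 6 gives infinitely many epochs. After $k$ of them, $h\le(1-c)^kh_0$ by Lemma 4. This proves (a).

Under stability, epoch $k$ starts with $d_k\le d_1+C\sum_{l<k}(1+Z_l)$. The $Z_l$ can be coupled below independent, identically distributed variables with exponential tails. Thus the first $k$ epochs contain $O(k^n)$ visits, both almost surely and in expectation. This proves (b). ∎

## B SLOW EXAMPLES AND THE LINEAR RATE

We now embed Algorithm 1 in continuous time. Example $i$ has an exponential clock of rate $u_i$ and is visited when it rings. The sequence of visits has the same law as before. From here on, "time" means continuous time.

A set $S$ *runs alone* if the other clocks are switched off. The full process agrees with this one until an independent exponential time of rate $\sum_{j\notin S}u_j$.

Call an example *slow* if it is $\rho$-stable for a fixed $\rho>1-1/n$. Put $V_S=\sum_{i\in S}1/u_i$. Quantities without a time argument in the bounds below are initial values.

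**Lemma 7 (Completion time).** *Let a set $S$ of slow examples run alone. For every stopping time $\tau$, possibly using independent randomness,*
$$\mathbb E\,V_S(\tau)\le V_S+2\,\mathbb E\,\tau .$$
*The first time $\tau_L$ at which $\Phi_S\le L$ satisfies $\mathbb E\,\tau_L\le C(V_S+1/L)$.*

*Proof.* Put $\eta=1/\rho-1<1/(n-1)$ and $\delta=(1-(n-1)\eta)/2$. The drift of $V_S$ is
$$\sum_{i\in S}(u_i/u_i^+-1)\le n\eta\le2 .$$
Dynkin's formula gives the first claim.

For the second, consider the nondecreasing process $J=\min(1/\Phi_S,2/L)$ before $\tau_L$. There are two kinds of states.

- If $G_S\ge U_S/\delta$, some $i$ has $u_i^+\ge g_i\ge u_i/\delta$. The drift of $V_S$ is then at most $(n-1)\eta+\delta-1=-\delta$.
- Otherwise, $\Phi_S\le CU_S$. By (4), a visit to $i$ raises $J$ by at least $cu_i/\Phi_S^2$. This remains true when the cap is reached, since the increase is then at least $1/\Phi_S$. The drift of $J$ is therefore at least $c\sum_iu_i^2/\Phi_S^2\ge c'$.

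For a large constant $C$, the process $V_S-CJ$ thus has drift at most $-\delta$ before $\tau_L$. It is bounded below by $-2C/L$, so $\delta\,\mathbb E\,\tau_L\le V_S+2C/L$. ∎

*Proof of Theorem 2.* Let $t_k$ be the first time that $\Phi\le2^{-k}\Phi(0)$. Lemma 7 gives $\mathbb E\,V(t_k)=O(2^k)$, so $\mathbb E[\Phi(t_k)V(t_k)]$ is bounded uniformly in $k$. The quantity $d$ of Lemma 6 is at most $1+\log_+(\Phi V)$. Each of its moments at time $t_k$ is therefore bounded uniformly in $k$.

A bounded number of epochs halves $\Phi$. Indeed, Lemma 4 first makes $h$, and hence all gaps, a small fraction of the starting value of $\Phi$. Each further epoch shrinks every record geometrically until it reaches the level of this bound on the gaps.

By Lemma 6, the expected number of visits between $t_k$ and $t_{k+1}$ is bounded uniformly in $k$. Since $h\le\Phi$, the theorem follows. ∎

The lower bound also needs an estimate that is uniform over starting states.

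**Lemma 8 (Records at an exponential time).** *Let a set $S$ of $m$ slow examples run alone from any state. Let $\zeta$ be an independent exponential time of rate $\ell$. For $x\ge1$,*
$$\mathbb P\big(U_S(\zeta)>x\ell\big)\le Cx^{-1/m}.$$

*Proof.* The probability equals $\ell$ times the expected time spent with $U_S>x\ell$ before $\zeta$. Call this *excess time*. We use induction on $m$. Put $y=x^{1/m}$ and $\ell'=y\ell$. We may assume $y\ge2$.

Divide time into stages. If all records are at least $\ell'$ when a stage would begin, stop dividing. By Lemma 7, $\Phi_S$ then falls to $s\ell'$ within expected time $C/\ell'$. Afterwards $U_S\le\ell'\le x\ell$ forever.

Otherwise choose $j$ with $u_j<\ell'$. Realize its clock by thinning a clock of rate $\ell'$, and end the stage when this faster clock rings. During the stage, $S\setminus\{j\}$ runs alone. If $m=1$, the stage has no excess time. If $m\ge2$, excess requires
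$$U_{S\setminus\{j\}}>(y^{m-1}-1)\ell'\ge\tfrac12y^{m-1}\ell'.$$
By induction, the expected excess time of the stage is at most $C/(y\ell')$.

On average, at most $1+y$ stages begin before $\zeta$. The total expected excess time is thus at most $C/\ell'=C/(y\ell)$. ∎

## C PROOF OF TIGHTNESS

### C.1 THE DATA

Take $\nu\in(0,1/2)$ and $\theta\in(0,1/2]$, to be fixed in this order. Put $a_i^*=\nu$ for $i<n$ and $a_n^*=(1-\theta)/2$. Define a symmetric matrix by
$$Q_{ij}=-1\quad(i\ne j),\qquad Q_{ii}=\frac1{a_i^*}\Big(\sum_{j\ne i}a_j^*+\log\frac{1-a_i^*}{a_i^*}\Big).$$
Since $Qa^*>0$ entrywise, the identity
$$z^\top Qz=\sum_i\frac{(Qa^*)_i}{a_i^*}z_i^2+\sum_{i<j}a_i^*a_j^*\Big(\frac{z_i}{a_i^*}-\frac{z_j}{a_j^*}\Big)^2$$
shows that $Q$ is positive definite. Give each example two labels. Choose the corrected features of the wrong labels in $\mathbb R^n$ with Gram matrix $\lambda nQ$.

Let $a_i$ be the mass of $\alpha_i$ on the wrong label, and let $\sigma$ be the logistic function. The residual is
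$$r_i=\sigma(-(Qa)_i)-a_i .$$
All residuals vanish at $a^*$, which is therefore the optimum. Also $s_i=(1+Q_{ii}/4)^{-1}$.

Initially, every $r_i=1/2$. Raising $a_i$ by $\Delta>0$ lowers $r_i$ by $(1+Q_{ii}\bar\sigma_i)\Delta$ and raises each other $r_j$ by $\bar\sigma_j\Delta$. Here each $\bar\sigma_j\in(0,1/4)$ is an average of $\sigma'$. Fixed steps therefore keep all residuals positive. Exact line search sets $r_i$ to zero and keeps the others nonnegative.

Neither setting of Theorem 3 records a zero. By Theorem 1(a), $a\to a^*$ and every example is visited infinitely often.

Near the optimum, $g_i=(1+o(1))\,r_i^2/(2a_i^*(1-a_i^*))$. A fixed step multiplies $r_i$ by $q_i+o(1)$, where
$$q_i=(1-2a_i^*)^2\,\frac{Q_{ii}}{4+Q_{ii}}.$$
Fix $\nu$ so small that $q_i^2>1-\frac1{2n}$ for all $i<n$ and all $\theta$. Note that $0<q_n^2<\theta$, and that $r_i$ only grows between visits to $i$.

Wait until $h$ is small enough, and then for one more epoch. From that point on, the following properties hold in both settings, for every order of visits.

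- **(P1)** $cr_i^2\le g_i\le Cr_i^2$.
- **(P2)** Examples $1,\dots,n-1$ are slow with $\rho=1-\frac1{2n}$. Example $n$ is $\rho'$-stable for some $\rho'>0$.
- **(P3)** Just after a visit to $i$, we have $g_i\le u_i$. An immediate second visit multiplies $u_i$ by at most $1-c$, and by at most $\theta$ if $i=n$.
- **(P4)** There is a constant $\mu>0$ such that a sequence of visits within a proper subset of a set $B$ divides $G_B$ by at most $e^\mu$.

In setting (i), (P2) and (P3) follow from the expansions above. In setting (ii), they follow from the floors and from $g_i=0$ after a visit.

For (P4), there is a constant $b\in(0,1]$ such that lowering $r_i$ by $\delta$ raises every other residual by at least $b\delta$. If $j\in B$ is not visited, then $r_j+b\sum_{i\in B\setminus\{j\}}r_i$ never decreases. Hence $\sum_{i\in B}r_i$ stays above $b$ times its initial value, and (P1) gives (P4).

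The entries of $Q$ are bounded uniformly in $\theta$, and $a^*$ stays in a compact subset of $(0,1)^n$. Consequently **$\mu$ and the constants of Lemmas 7 and 8 can be chosen independently of $\theta$.** We restart the analysis from a state where (P1)–(P4) hold.

### C.2 THE COST OF LOW RECORDS

For $1\le m\le n-1$, consider the following statement.

> **$\mathsf H_m$.** Let a set $S\subseteq\{1,\dots,n-1\}$ of size $m$ run alone from a state with $U_S\le e^{-d}G_S$, where $d$ exceeds a constant. With probability at least $1/2$, it makes at least $cd^m$ visits within time $CV_S$.

**Lemma 9 (Leaving one example behind).** *Assume $\mathsf H_m$. Let $S\subseteq\{1,\dots,n-1\}$ have size $m$, let $j\notin S$, and fix $x\ge1$. Let $B=S\cup\{j\}$ run alone from a state with*
$$V_S\le x/u_j,\qquad u_j\le e^{-d}G_B .$$
*For $d\ge d_0(x)$, the following event has probability at least $c(x)>0$. From its next ring, $j$ is visited without interruption until $u_j\le\min_{i\in S}u_i$. Then $S$ makes at least $cd^m$ visits before $j$ rings again.*

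*Proof.* Let $\ell$ be the initial record of $j$. Apply Lemmas 7 and 8 at its next ring. For a large constant $y=y(x)$, with probability at least $1/2$, both $U_S\le y\ell$ and $V_S\le y/\ell$. On this event, $\underline u:=\min_{i\in S}u_i\ge U_S/y^2$.

Let $z_1,z_2,\dots$ be the records that consecutive visits to $j$ would write. They decrease geometrically by (P3). The probability of reaching $\underline u$ without interruption is
$$\prod_{k:\,z_k>\underline u}(1+U_S/z_k)^{-1}\ge\exp(-Cy^2).$$

At that moment, $g_j\le u_j\le U_S\le y\ell$ by (P3). Two applications of (P4) give $G_B\ge e^{d-2\mu}\ell$. Hence $G_S\ge e^{d/2}U_S$ for large $d$.

By $\mathsf H_m$, with probability at least $1/2$, the set $S$ running alone makes $cd^m$ visits within time $CV_S\le Cm/u_j$. Independently, $j$ stays silent for this time with probability at least $e^{-Cm}$. ∎

**Lemma 10 (Nested excursions).** *$\mathsf H_m$ holds for $1\le m\le n-1$.*

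*Proof.* Call the set $B$, and let $\Gamma$ be the initial value of $G_B$. Put $L=e^{-d}\Gamma\ge U_B\ge1/V_B$. By Lemma 7 and Markov's inequality, $\tau_L\le CV_B$ with probability at least $3/4$. It suffices to show that, with probability at least $3/4$, there are $cd^m$ visits by time $\tau_L$.

For $m=1$, initially $\Phi_B\ge s\Gamma>L$. The first visit writes a record of at least $\Gamma$, and each later visit at most halves it. Since $\Phi_B\ge sU_B$, at least $cd$ visits are needed.

Let $m\ge2$ and assume $\mathsf H_{m-1}$. Divide the process into *trials*, each made of three waits.

1. Let $j$ hold the smallest record in $B$. Wait until $j$ rings.
2. Let $i$ hold the smallest record in $B\setminus\{j\}$. Wait until $i$ rings, but stop earlier, possibly at once, when $u_j\le u_i$.
3. Wait until the example now holding the smallest record rings, breaking ties in favor of $j$.

Consider the first $N=\lfloor\epsilon d\rfloor$ trials, where $\epsilon$ is a small constant.

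*The gap stays large.* By (P4), a wait divides $G_B$ by at most $e^{2\mu}$. If $6\mu\epsilon\le1/4$, then $G_B\ge e^{-d/4}\Gamma$ throughout these trials. Since $\Phi_B\ge sG_B/n$, they all end before $\tau_L$ when $d$ is large.

*The smallest record stays small.* If a wait ends with a ring of its designated example $l$, put $\xi=\max(1,U_{B\setminus\{l\}}/u_l)$, evaluated just before that ring. If it stops early, put $\xi=1$. Lemma 8 gives $\mathbb E\log\xi\le C$, conditionally on the past.

A trial multiplies the smallest record by at most the product of its three values of $\xi$. For small $\epsilon$, Markov's inequality shows that the product over $N$ trials is at most $e^{d/4}$ with probability at least $7/8$. On that event, every trial starts with
$$u_j\le e^{-3d/4}\Gamma\le e^{-d/2}G_B.\tag{5}$$

*Many trials are long.* At the start of a trial, $V_{B\setminus\{j\}}\le n/u_j$. If (5) holds, Lemma 9 shows that the third wait contains $cd^{m-1}$ visits with conditional probability at least $c$.

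Mark a trial if it has this many visits or if (5) fails at its start. Each trial is marked with conditional probability at least $c$. By comparison with a binomial variable, at least $cN/2$ trials are marked with probability at least $7/8$, for large $d$.

With probability at least $3/4$, this happens and (5) never fails. The trials then contain at least $c'd^m$ visits. ∎

### C.3 THE RECORDS FALL FASTER THAN THE ERROR

*Proof of Theorem 3.* Let $S=\{1,\dots,n-1\}$. A *phase* begins at each visit to $S$ that directly follows a visit to $n$. It consists of visits to $S$ followed by consecutive visits to $n$. Let $\mathcal F_k$ be the history just after the first visit of phase $k$. Let $\ell_k$ and $V_k$ be the values of $u_n$ and $V_S$ at that moment.

By (P4) and (3), throughout the first $k$ phases,
$$G\ge h\ge e^{-2\mu k-O(1)}.\tag{6}$$
Here and below, $O(1)$ may be random but does not depend on $k$. Put $v=2p\mu+2$.

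**Step 1: the record of example $n$ decreases at rate $v$.** Let $W$ be the value of $U_S$ when $n$ first rings in phase $k$, and put $\xi_k=\max(1,W/\ell_k)$. Lemma 8 gives
$$\mathbb P(\xi_k>x\mid\mathcal F_k)\le Cx^{-1/n}.\tag{7}$$

Condition on the history up to that ring. Consecutive visits to $n$ would write records $Wy_1,Wy_2,\dots$, with $y_{l+1}\le\theta y_l$. After writing $Wy_l$, they are interrupted with probability $1/(1+y_l)$. Thus $Y=\ell_{k+1}/W$ satisfies
$$\mathbb P(Y>x)\le\sum_{l:\,y_l>x}1/y_l\le2/x.$$

Take $M\ge4$ and set $\theta=M^{-(M+2)}$. The first $y_l\le M$ is reached with probability at least $1/2$. If this value is at most $1/M$, then $Y\le1/M$. Otherwise another visit to $n$ follows with probability at least $1/(M+1)$, and then $Y\le M^{-(M+1)}$.

In both cases, $Y'=\max(Y,\theta)$ satisfies $\mathbb E\log_+(1/Y')\ge\frac12\log M$. Together with the two tail bounds, this gives
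$$\mathbb E[\log(\xi_kY')\mid\mathcal F_k]\le C-\tfrac12\log M,$$
with $C$ independent of $\theta$. Fix $M$ so that the right side is at most $-v-1$. This fixes the data.

The variable $\log(\xi_kY')$ is at least $\log\theta$ and has a uniform exponential upper tail. Also $\ell_{k+1}/\ell_k\le\xi_kY'$. A second-order expansion of the moment generating function gives a fixed $\kappa\in(0,1/2]$ such that
$$\mathbb E\big[(\ell_{k+1}/\ell_k)^{2\kappa}\mid\mathcal F_k\big]\le e^{-2\kappa v}.\tag{8}$$
Hence $(e^{vk}\ell_k)^{2\kappa}$ is a nonnegative supermartingale, and almost surely
$$\ell_k\le e^{-vk+O(1)}.\tag{9}$$

**Step 2: the hypotheses of Lemma 9 hold in a positive fraction of phases.** Put $X_k=\ell_kV_k$. Lemma 7 controls $V_S$ until $n$ rings, and the first visit of the next phase at most doubles it. Therefore
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le2(V_k+2/\ell_k).$$
By (8) and the Cauchy–Schwarz and Jensen inequalities,
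$$\mathbb E[X_{k+1}^\kappa\mid\mathcal F_k]\le e^{-\kappa v}(2X_k+4)^\kappa\le\omega(1+X_k^\kappa),\qquad\omega=(4e^{-v})^\kappa<1.$$

Put $R_k=1+X_k^\kappa$ and $\omega'=(1+\omega)/2$. We always have $\mathbb E[R_{k+1}\mid\mathcal F_k]\le2R_k$. For a large constant $x$, this bound improves to $\omega'R_k$ whenever $X_k>x$.

Let $N_k$ count the indices $0\le l<k$ with $X_l\le x$. Then
$$R_k\,2^{-N_k}(\omega')^{-(k-N_k)}$$
is a nonnegative supermartingale, so it is almost surely bounded. Since $R_k\ge1$, it follows that $\liminf N_k/k>0$.

Call phase $k$ *good* if $X_k\le x$ and $\ell_k\le e^{-k}G$ just after its first visit. The second condition holds for all large $k$, by (6) and (9). Good phases therefore have positive lower density.

**Step 3: counting visits.** Apply Lemmas 9 and 10 with $j=n$ and $d=k$. If phase $k$ is good and $k$ is large, then with conditional probability at least $c$, phase $k+1$ contains at least $ck^{n-1}$ visits. This event is $\mathcal F_{k+2}$-measurable.

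Apply the strong law for bounded martingale differences separately to even and odd $k$. Almost surely, these events have positive lower density. The first $k$ phases thus contain $\Omega(k^n)$ visits, so visit $t$ lies in a phase of index $O(t^{1/n})$.

By (6), $\log(1/h_t)=O(t^{1/n})$. The reverse inequality follows from Theorem 1(b) and (P2).

**Step 4: the stopping test.** By (7) and the Borel–Cantelli lemma, $\xi_k\le e^k$ for all large $k$. Just before $n$ first rings in phase $k$, inequality (9) gives
$$U\le2\xi_k\ell_k\le e^{-(v-1)k+O(1)}.$$
The test $U\le\varepsilon$ is therefore met by phase $\log(1/\varepsilon)/(v-1)+O(1)$. By (6), the suboptimality at that moment is
$$h=\Omega\big(\varepsilon^{2\mu/(2p\mu+1)}\big).$$
The exponent is smaller than $1/p$, so $h\ge\varepsilon^{1/p}$ for all small enough $\varepsilon$. ∎
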